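# Backward error and long-time accuracy of Markovian closures of the dynamic cavity equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-step Markov closures of the dynamic cavity equations are analysed for the synchronous kinetic Ising model with independent initial spins. When the sums $\sum_k J_{ik}^2$ and $\sum_k|J_{ik}J_{ki}|$ lie below absolute constants, it is proved that *(a)* the messages have exponentially short memory, and *(b)* the closure of order $n$ solves exactly the same model on a tree in an additional history-dependent field. This field is exponentially small in $n$, uniformly in time, and ergodicity is not required. For the zero-field ferromagnet on a regular tree of sufficiently large degree, started with all spins up, both statements hold at every temperature, the critical one included, and the closures converge to the true dynamics uniformly in time. For the same ferromagnet on any regular tree, started from unbiased random spins below the Kesten–Stigum temperature, the memory is not summable, and every closure misses the two-time correlation function by an amount that does not vanish with $n$.

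## I. Introduction

Kinetic spin models on sparse graphs describe relaxation in diluted magnets, activity in neural networks and the spread of opinions. On a tree their local statistics obey exact recursions, the dynamic cavity equations [2,3] or the related local-field equations [4]. The unknowns are distributions of whole spin histories, so their size grows exponentially with time. This growth is known to disappear in special cases, such as fully asymmetric couplings [5] and certain models whose variables never return to an earlier state [6,7].

For general models Del Ferraro and Aurell [1] assumed that the messages have mainly short-ranged dependencies in time, and projected them on Markov processes of order $n$. They implemented $n=1$, observed deviations from Monte Carlo at low temperature, and expected higher orders to do better. Matrix-product messages [8,9] and finite-memory population schemes [10] rest on similar assumptions. Their accuracy has been studied numerically, and in [9] the growing cost near a critical point is attributed to long-ranged temporal correlations. We know of no error bound for the hierarchy of [1] that is uniform in time. The difficulty is that a projection is made at every step on every edge, and its error is fed back into all later steps.

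In this paper we ask whether there is a dynamics that the closure of order $n$ solves exactly, and how far it is from the original one. We treat the synchronous kinetic Ising model with independent initial spins. Under a smallness condition on the squares of the couplings, the answer is the original dynamics in an extra field of size at most $\rho^n$, with $\rho\le 1/2$, at all times. In the language of numerical analysis, the closure has a small backward error. For degree $d$ and coupling $\beta$ the condition is $\beta\sqrt d\le1/60$, so at large degree it extends far past the ferromagnetic transition at $\beta\approx1/d$.

For the zero-field ferromagnet on a regular tree, started with all spins up, we obtain the same bound at every temperature when $d\ge14400$, and at low temperature when $d\ge5$. Monotonicity then gives convergence of the hierarchy uniformly in time. For the same model started from unbiased spins, locality and uniform convergence of two-time correlations both fail as soon as $(d-1)\tanh^2\beta>1$. The scale $1/\sqrt d$ in the general condition is therefore optimal.

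The main tool is Dobrushin's comparison method [11], applied to hidden spin histories. It was used for approximate filters in [12], and time-uniform bounds for projected filters go back to [13]. The negative result adapts Holley's entropy argument [14], which was carried over to trees in [15]. The Kesten–Stigum threshold is already known to govern the relaxation of single-site Glauber dynamics on trees [16,17].

## II. The dynamic cavity equations and their closure

Let $G$ be a locally finite graph and put $w(\sigma|H)=e^{\sigma H}/(2\cosh H)$. At each step all spins are redrawn independently, $\sigma_i^t$ with law $w(\cdot\,|\,\theta_i+\sum_{k\in\partial i}J_{ik}\sigma_k^{t-1})$. The inverse temperature is absorbed in the couplings, which may be asymmetric and of either sign. The initial spins are independent, with laws $p_i$.

On a directed edge $i\to j$ we write $x$ and $y$ for the histories of $i$ and $j$, and $z_k$ for those of $k\in\partial i\setminus j$. A message is a distribution of $x$ for an imposed $y$:

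$$m_{i\to j}(x|y)=p_i(x^0)\prod_{s=1}^t w(x^s|u^s_{i\to j}).\tag{1}$$

The effective field $u^s_{i\to j}$ is a function of $x^0,\dots,x^{s-1}$ and $y^0,\dots,y^{s-1}$. The cavity update produces the message $p_i(x^0)Z^t$, where

$$Z^t=\sum_{z}\prod_k m_{k\to i}(z_k|x)\prod_{s=1}^t w(x^s|H^s),\qquad H^s=\theta_i+h^s+J_{ij}y^{s-1}+\sum_kJ_{ik}z_k^{s-1}.\tag{2}$$

Here the histories $z_k$ run up to time $t-1$. The extra fields $h^s$ are zero unless stated otherwise.

Summing $Z^t$ over $x^t$ gives $Z^{t-1}$. The updated message therefore has the form (1), with fields

$$\hat u^t=\tfrac12\log\frac{Z^t(x^t=1)}{Z^t(x^t=-1)},$$

which involve only incoming fields at times before $t$. Let $x^t=\xi$ range over $[-1,1]$, and let $\langle\cdot\rangle_\xi$ be the average over $z$ with the weights in (2). Differentiating $\log Z^t$ in $\xi$ gives

$$\hat u^t=\theta_i+h^t+J_{ij}y^{t-1}+\frac12\int_{-1}^1\langle f\rangle_\xi\,d\xi,\qquad f=\sum_kJ_{ik}z_k^{t-1}.\tag{3}$$

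The exact equations set $u^t=\hat u^t$. The closure of order $n\ge1$ does the same for $t\le n$. For $t>n$ it keeps the *window* $(x^s,y^s)_{t-n\le s<t}$ and sums over the older variables:

$$u^t=\Pi(\nu,\hat u^t),\qquad \Pi(\nu,U)=\operatorname{artanh}\sum_{\rm old}\nu\tanh U,\qquad \nu\propto p_i(x^0)\prod_{s=1}^{t-1}w(x^s|\hat u^s).\tag{4}$$

The weights $\nu$ are normalized at fixed window. This is the scheme of Secs. III and VI of [1].

In both cases the output at a vertex $o$ is the following law of the histories of $o$ and its neighbours:

$$p_o(x^0)\prod_{k\in\partial o}m_{k\to o}(z_k|x)\prod_s w\Big(x^s\Big|\,\theta_o+\sum_{k\in\partial o}J_{ok}z_k^{s-1}\Big).\tag{5}$$

With exact messages, (5) describes the dynamics on the tree $\mathcal T_o$ of non-backtracking walks from $o$. We call this the *true dynamics*. It is the dynamics on $G$ itself when $G$ is a tree.

## III. Locality in time of the messages

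### A. Assumptions and induction hypothesis

Fix $0<\rho\le1/2$ and write $\lambda=1/\rho$. We assume that, for every $i$,

$$\chi\sum_{k\in\partial i}|J_{ik}J_{ki}|\le\Big(\frac{\rho}{30}\Big)^2,\qquad \chi\sum_{k\in\partial i}J_{ik}^2\le\frac1{200},\tag{6}$$

in one of two settings.

**(A)** The graph, couplings, fields and initial laws are arbitrary, and $\chi=1$.

**(B)** The graph is $d$-regular, $J_{ik}=\beta>0$, $\theta_i=0$, and all spins start at $+1$. Here $\chi=\cosh^{-2}\eta_0$, where $\eta_0>0$ satisfies

$$(d-1)\beta\tanh\eta_0\ge\eta_0+3\beta+\tfrac1{12}.\tag{7}$$

Let $\delta_bF$ be the largest change of a function $F$ when the spin $b$ is flipped. We treat the exact equations and every closure together, by induction on a time horizon. The hypothesis is that, on all edges and at all times $t$ up to the horizon,

$$\delta_{x^{t-r}}u^t_{i\to j}\le\alpha_r,\qquad \delta_{y^{t-r}}u^t_{i\to j}\le\gamma_r|J_{ij}|,\qquad \sum_{r\ge1}\lambda^r\alpha_r\le\frac16,\qquad\sum_{r\ge1}\lambda^{r-1}\gamma_r\le3,\tag{8}$$

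with nonnegative sequences $\alpha,\gamma$ common to all these edges and times. In setting (B) we also require $u^t\ge\eta_0+2\beta+\frac1{12}$. At horizon zero there is nothing to prove.

From now on $t$ is at most one step past the horizon. Bars denote tails, for example $\bar\alpha_r=\sum_{r'\ge r}\alpha_{r'}$.

### B. Response of the hidden histories

We regard $\langle\cdot\rangle_\xi$ as a spin system on the sites $(k,s)$, $0\le s<t$, omitting deterministic initial spins. In this subsection the numbers $h^s$ are arbitrary. Given all other spins, $z_k^s$ has law $w(\cdot|\eta_{k,s})$ with

$$\eta_{k,s}=u^s_{k\to i}+\sum_{s''=s+1}^{t-1}D\log w(z_k^{s''}|u^{s''}_{k\to i})+J_{ik}x^{s+1}-D\log\cosh H^{s+1}.\tag{9}$$

Here $D$ is half the difference between the values at $z_k^s=1$ and $z_k^s=-1$. For $s=0$ the first term is a constant fixed by $p_k$.

Since $|\partial_u\log w|\le2$, the term $s''$ of the sum has modulus at most $\alpha_{s''-s}$. Flipping a spin $b\ne z_k^{s''}$ changes it by at most $2\delta_bu^{s''}_{k\to i}$. The last term of (9) has modulus at most $|J_{ik}|$, and a shift of $H^{s+1}$ by $\Delta$ changes it by at most $|J_{ik}|\min(|\Delta|,2)$. These facts give the following bounds.

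| Variable changed | Bound on the change of $\eta_{k,s}$ |
|---|---|
| $z_k^{s'}$, $s'\ne s$ | $2\bar\alpha_{\lvert s-s'\rvert}$ |
| $z_{k'}^{s}$, $k'\ne k$ | $2\lvert J_{ik}J_{ik'}\rvert$ |
| $x^{s'}$, $s'<t$ | $2\lvert J_{ki}\rvert\,\bar\gamma_{\max(1,s-s')}+2\lvert J_{ik}\rvert\,\mathbf 1_{s'=s+1}$ |
| $y^{s}$ | $2\lvert J_{ik}\rvert\min(1,\lvert J_{ij}\rvert)$ |
| $h^{s+1}$, by $\Delta$ | $\lvert J_{ik}\Delta\rvert$ |

In the first row, for $s'>s$, only the terms $s''\ge s'$ change, each by at most twice its maximal modulus. No other spin $z$ or $y$, and no other $h$, enters (9).

In setting (B), equation (9) and $\bar\alpha_1\le\frac1{12}$ give $\eta_{k,s}\ge\eta_0$ for all values of the variables. In both settings, therefore, a change $\Delta$ of $\eta_{k,s}$ changes the conditional probability of $z_k^s=1$ by at most $\chi|\Delta|/2$.

We use Dobrushin's comparison in the following form. Let $\pi,\pi'$ be positive laws on finitely many spins. Suppose that flipping $b$ changes the conditional probability at $a$ under $\pi$ by at most $C_{ab}$. Suppose also that the conditional probabilities of $\pi$ and $\pi'$ at $a$ differ by at most $e_a$. If $\phi\ge0$ satisfies $\delta_bf+\sum_a\phi_aC_{ab}\le\phi_b$ for all $b$, then

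$$|\pi(f)-\pi'(f)|\le\sum_a\phi_ae_a.\tag{10}$$

To see this, couple the two heat-bath chains optimally and take a stationary law of the pair. Its disagreement probabilities obey $q_a\le\sum_bC_{ab}q_b+e_a$. Hence

$$|\pi(f)-\pi'(f)|\le\sum_bq_b\,\delta_bf\le\sum_a\phi_a\Big(q_a-\sum_bC_{ab}q_b\Big)\le\sum_a\phi_ae_a .$$

To construct $\phi$, define a sequence on $\mathbb Z$ by $c_0=1/200$ and $c_\ell=\bar\alpha_{|\ell|}$ for $\ell\neq0$. By (8) and $\lambda\ge2$,

$$\sum_{\ell\in\mathbb Z}\lambda^\ell c_\ell\le\frac1{200}+\frac13+\frac1{12}<\frac12 .$$

The sum of convolution powers $\psi=2\sum_{p\ge0}c^{*p}$ thus satisfies

$$\psi_\ell=2\cdot\mathbf 1_{\ell=0}+(c*\psi)_\ell,\qquad\sum_\ell\lambda^\ell\psi_\ell\le4.\tag{11}$$

By the first two rows of the table, we may take $C_{(k,s),(k,s')}=\bar\alpha_{|s-s'|}$ and $C_{(k,s),(k',s)}=\chi|J_{ik}J_{ik'}|$. Then (6) and (11) show that $\phi_{(k,s)}=|J_{ik}|\psi_{t-1-s}$ is admissible for the function $f$ of (3).

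Consequently, if a change of $x$, $y$ or $h$ alters each $\eta_{k,s}$ by at most $\Delta_{k,s}$, then it alters $\langle f\rangle_\xi$ by at most

$$\frac\chi2\sum_k|J_{ik}|\sum_{\ell=0}^{t-1}\psi_\ell\,\Delta_{k,t-1-\ell}.\tag{12}$$

### C. Update and projection

Now set $h=0$. Inserting the third and fourth rows of the table in (12), and using (3), we get

$$\delta_{x^{t-r}}\hat u^t\le\hat\alpha_r:=\frac{1}{900\lambda^2}\sum_{\ell\ge0}\psi_\ell\,\bar\gamma_{\max(1,r-1-\ell)}+\frac{\psi_r}{200},$$

$$\delta_{y^{t-r}}\hat u^t\le2|J_{ij}|\mathbf 1_{r=1}+\frac{\psi_{r-1}}{200}\min(1,|J_{ij}|)\le\hat\gamma_r|J_{ij}|,\qquad\hat\gamma_r:=2\cdot\mathbf 1_{r=1}+\frac{\psi_{r-1}}{200}.$$

Splitting the sum at $r=\ell+1$ and using (8),

$$\sum_{r\ge1}\lambda^r\bar\gamma_{\max(1,r-1-\ell)}\le6\lambda^{\ell+1}+6\lambda^{\ell+2}\le9\lambda^{\ell+2}.$$

Together with (11), this gives

$$\sum_r\lambda^r\hat\alpha_r\le\frac{36}{900}+\frac4{200}=0.06,\qquad\sum_r\lambda^{r-1}\hat\gamma_r\le2.02.\tag{13}$$

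For any $r\ge1$, changing all variables older than the last $r$ steps therefore changes $\hat u^t$ by at most

$$0.06\,\rho^{r+1}+0.02\,\rho^r\le\rho^r/20.\tag{14}$$

In setting (B) we also have $\langle z_k^{t-1}\rangle_\xi\ge\tanh\eta_0$, so (3) and (7) give $\hat u^t\ge\eta_0+2\beta+\frac1{12}$. This completes the induction for the exact equations.

For the closure we need three properties of $\Pi$.

1. $\Pi(\nu,U)$ lies between $\min U$ and $\max U$.
2. $|\Pi(\nu,U)-\Pi(\nu,U')|\le\|U-U'\|_\infty$. Indeed, $\Pi$ is monotone in $U$. For $\Delta\ge0$, $\tanh(U+\Delta)$ is concave in $\tanh U$, so Jensen's inequality gives $\Pi(\nu,U+\Delta)\le\Pi(\nu,U)+\Delta$.
3. Multiplying $\nu$ by $e^F$ and renormalizing changes $\Pi$ by at most $\frac12\|F\|_\infty(\max U-\min U)$. Indeed, as in (3), $\Pi$ is the average over $\xi\in[-1,1]$ of the mean of $U$ under the weights $\nu e^{\xi U}/\cosh U$. Its derivative along $\nu e^{\tau F}$ is an average of covariances of $U$ and $F$.

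Put $\omega=\rho^n/20$. By (14), this bounds the oscillation of $\hat u^t$ at fixed window. Flipping a window spin changes both arguments of $\Pi$ in (4). For a spin of $x$, properties 1 and 2 give the new coefficient $\alpha_r=\hat\alpha_r+\omega$.

Flipping a spin of $y$ changes the logarithm of the unnormalized weight $\nu$ by at most $2|J_{ij}|\sum_r\hat\gamma_r\le6|J_{ij}|$. Properties 2 and 3 then give $\gamma_r=\hat\gamma_r+3\omega$.

Both coefficients are needed only for $r\le n$ and can be taken to be zero beyond. Hence

$$\sum_r\lambda^r\alpha_r\le0.06+2\lambda^n\omega=0.16<\tfrac16,\qquad\sum_r\lambda^{r-1}\gamma_r\le2.02+6\lambda^{n-1}\omega<3 .$$

Property 1 preserves the lower bound in setting (B), so the induction is complete.

Let $\operatorname{var}_r$ be the largest change of an exact field $u^t_{i\to j}$, over all edges and times, when the variables older than the last $r$ steps are changed. We have proved our first result.

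**Theorem 1.** *Assume (6), in setting (A) or (B). Then $\operatorname{var}_r\le\rho^r/20$ for all $r\ge1$. The closure of any order $n\ge1$ satisfies (8) and $|u^t-\hat u^t|\le\rho^n/20$ on all edges and at all times.*

The rate $\rho$ is constrained only by the reciprocal products $J_{ik}J_{ki}$. It can be taken arbitrarily small for a fully asymmetric network, in agreement with [5].

## IV. The closed equations as an exact dynamics

Theorem 1 bounds the error of one projection. We now show that all projections can be absorbed in the evolution law.

Let $u$ be the fields of the closure of order $n$. Write $\hat u^t[h]$ for the update (3) with these incoming fields and with extra fields $h^1,\dots,h^t$. On each directed edge we choose $h^t_{i\to j}$, successively in $t$, as a function of $x^0,\dots,x^{t-1}$ and $y^0,\dots,y^{t-1}$ such that

$$\hat u^t[h]=u^t_{i\to j}.\tag{15}$$

A solution exists, because $\hat u^t[h]-h^t$ is bounded and continuous in $h^t$.

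At fixed $x$ and $y$ the $h^s$ are just numbers, so Sec. III B applies. The last row of the table, with (6), (11) and (12), gives

$$\big|\hat u^t[h]-\hat u^t[0]-h^t\big|\le\frac1{100}\max_{s\le t}|h^s|.$$

By (15) and Theorem 1, $|h^t|\le\rho^n/20+\frac1{100}\max_{s\le t}|h^s|$. It follows that, for all $t$,

$$|h^t_{i\to j}|\le\varepsilon_n:=\rho^n/19.\tag{16}$$

Now run the kinetic Ising model on $\mathcal T_o$, adding the field $h^t_{i\to j}$ at each vertex $i\ne o$ with parent $j$. Call this process $\tilde\sigma$.

The transition factors of the subtree rooted at $i$ involve only that subtree and the history of $j$, and only finitely many vertices matter up to a given time. Summing over subtrees shows that the messages of $\tilde\sigma$ directed towards $o$ obey (2) with the fields $h$. Since $h^t$ does not depend on $x^t$, we still have $\sum_{x^t}Z^t=Z^{t-1}$, and these messages have the form (1) with fields $\hat u^t[h]$. By (15) and induction on $t$, they are the messages of the closure. The law of $\tilde\sigma$ at $o$ and its neighbours is then (5). This is our main result.

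**Theorem 2.** *Assume (6), in setting (A) or (B), and let $n\ge1$. The output of the closure of order $n$ at $o$ is exactly the law of the histories of $o$ and its neighbours under the kinetic Ising dynamics on $\mathcal T_o$ in an additional field. At each vertex this field depends only on the past of the vertex and of its parent. Its modulus is at most $\rho^n/19$, at all times and for all histories.*

The accuracy of the closure is thus reduced to the stability of the true dynamics under a weak field. As a first example, let $L=\sup_i\sum_k\tanh|J_{ik}|$, and drive $\tilde\sigma$ and the true dynamics $\sigma$ with the same uniform random variables. The largest disagreement probability at time $t$ obeys $q_t\le Lq_{t-1}+\varepsilon_n/2$. If (6) holds and $L<1$, the error in the magnetization is at most $\varepsilon_n/(1-L)$ for all times.

## V. Results for the ferromagnet

We now take $G$ to be $d$-regular with $d\ge3$, and set $J_{ik}=\beta>0$ and $\theta_i=0$. Then $\mathcal T_o$ is the $d$-regular tree. We write $g(v)=\operatorname{artanh}(\tanh\beta\tanh v)$, and define $\beta_c$ by $(d-1)\tanh\beta_c=1$.

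Let $|i|$ be the distance from $i$ to $o$. Put $\zeta_i^t=\sigma_i^t$ if $|i|+t$ is even, and $\zeta_i^t=\sigma_i^{t-1}$ otherwise. The chain $\zeta^t$ resamples the odd and the even sublattice in turn from the Ising conditional distribution. In particular, it preserves every Ising Gibbs measure.

### A. Ordered initial state

Let all spins start at $+1$, and write $b=\beta d$. Condition (6) holds in each of the following regimes.

**(i)** $\beta\sqrt d\le1/60$, with $\rho=30\beta\sqrt d$. This is setting (A).

**(ii)** $d\ge5$ and $b\ge100$, with $\rho=1/2$. Use setting (B) with $\eta_0=b/10$. The left side of (7) exceeds $0.79b$, and the right side is at most $0.7b+\frac1{12}$. Moreover $\chi d\beta^2\le\frac45b^2e^{-b/5}<1/3600$.

**(iii)** $d\ge14400$ and any $\beta>0$, with $\rho=60/\sqrt d$. For $b\le2$ use setting (A), since $d\beta^2\le4/d$. For $b\ge2$ use setting (B) with $\eta_0=b/2$. The left side of (7) exceeds $0.76b$, and the right side is below $0.55b$. Since $\cosh(b/2)\ge b/2$, we again have $\chi d\beta^2\le4/d$.

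Let $M_h(t)$ be the true magnetization in a constant uniform field $h$. The update is increasing in the neighbouring spins and in the field. With common random variables, both $\tilde\sigma$ and $\sigma$ therefore lie between the dynamics in the fields $\pm\varepsilon_n$, and

$$\mathbb P(\tilde\sigma_o^t\ne\sigma_o^t)\le\tfrac12\big[M_{\varepsilon_n}(t)-M_{-\varepsilon_n}(t)\big].\tag{17}$$

By monotonicity, $M_h(t)$ decreases in $t$. Its limit $M_h^*$ is the magnetization of the plus Gibbs state in the field $h$. Indeed, $\zeta^t$ dominates the stationary chain started from that state. It is also dominated by the chain in a finite ball with plus boundary, which converges to the Gibbs measure of the ball. Thus

$$M_h^*=\tanh\big(h+d\,g(v_h)\big),$$

where $v_h$ is the largest solution of $v-(d-1)g(v)=h$.

The function $g$ is odd and strictly concave on $v>0$. For $\beta\ne\beta_c$, the function $v-(d-1)g(v)$ therefore has positive derivative at $v_0$. For $\beta=\beta_c$ we have $v_0=0$, and the function behaves there as a positive multiple of $v^3$. In both cases it increases on $[v_0,\infty)$. Hence, for either sign of $h$,

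$$|M_h^*-M_0^*|=O(|h|)\quad(\beta\ne\beta_c),\qquad|M_h^*-M_0^*|=O(|h|^{1/3})\quad(\beta=\beta_c).\tag{18}$$

Fix $t_0$. For $t<t_0$ the bracket in (17) tends to zero as $n\to\infty$, by continuity in the field. For $t\ge t_0$ it is at most $M_{\varepsilon_n}(t_0)-M^*_{-\varepsilon_n}$, which tends to $M_0(t_0)-M_0^*$ by (18). This is arbitrarily small for large $t_0$.

Finally, $\mathbb E\tilde\sigma_o^t$ lies between $M_{-\varepsilon_n}(t)$ and $M_{\varepsilon_n}(t)$, so (18) also controls its long-time error. We obtain the following.

**Theorem 3.** *For the ferromagnet started with all spins up, in each of the regimes (i)–(iii), the output history $\tilde\sigma_o$ of the closure of order $n$ can be coupled to the true history so that*

$$\lim_{n\to\infty}\ \sup_t\ \mathbb P(\tilde\sigma_o^t\ne\sigma_o^t)=0 .$$

*Moreover, for a constant $K=K(d,\beta)$,*

$$\limsup_{t\to\infty}\big|\mathbb E\tilde\sigma_o^t-M_0^*\big|\le\begin{cases}K\rho^n,&\beta\ne\beta_c,\\ K\rho^{n/3},&\beta=\beta_c.\end{cases}$$

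In particular, the magnetization and the two-time correlation function converge uniformly in their time arguments. In regime (iii) the memory of the messages stays short at the critical point. Criticality enters the bound only through the response (18).

### B. Unbiased initial state

Now let the initial spins be independent and uniform. Theorems 1 and 2 still apply when $\beta\sqrt d\le1/60$. We turn to the range

$$(d-1)\tanh^2\beta>1,\tag{19}$$

and study $C(t,s)=\mathbb E\,\sigma_o^t\sigma_o^s$.

*Limit points are Gibbs measures.* Fix $R\ge1$, and let $B$ be the ball of radius $R$ around a vertex $i$ that is about to be resampled at step $t+1$. Let $D_R(t)$ be the mean relative entropy of the law of $\zeta_i^t$, given the rest of $B$, with respect to the Ising conditional law.

Run the same chain on a bipartite $d$-regular graph with $N$ vertices and large girth. The relative entropy of $\zeta^1$ with respect to the Ising measure is at most $N(\log2+\beta d)$. At each step it drops by the mean conditional relative entropy of the sublattice being resampled, given the other sublattice.

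Expand this drop by the chain rule, in a uniformly random order of the $N/2$ vertices. All terms are nonnegative. With probability at least $1/|B|$, a vertex comes after all other vertices of its sublattice in its ball. By convexity its term is then at least $D_R(t)$, provided the girth is large compared with $t+R$. Letting the girth diverge gives

$$\sum_{t\ge1}D_R(t)\le2|B|(\log2+\beta d).$$

So $D_R(t)\to0$ for every $R$. On the sublattice just resampled, the conditional laws are exactly the Ising ones.

Let $\mu$ be a weak limit of the law of $\zeta^t$ along even times $t_k\to\infty$. By Pinsker's inequality and martingale convergence, $\mu$ has the Ising single-site conditional laws, and hence is a Gibbs measure. It is invariant under the automorphisms that preserve the sublattices.

*The correlation has a plateau.* Let $Q_0$ and $Q_1$ be the operators that resample the even and the odd sublattice. They are orthogonal projections in $L^2(\mu)$, they map local functions to local functions, and $Q_1\zeta_o=\zeta_o$. Therefore

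$$\lim_kC(t_k,t_k+2\tau)=\big\langle\zeta_o,(Q_1Q_0Q_1)^\tau\zeta_o\big\rangle_\mu .$$

Let $\bar\zeta$ be the conditional expectation of $\zeta_o$ given the tail $\sigma$-field. It is the limit of the conditional expectations given the sphere of radius $R$, along both even and odd $R$. It is thus fixed by $Q_0$ and by $Q_1$. Since $Q_1Q_0Q_1$ is positive and self-adjoint, and $\zeta_o-\bar\zeta$ is orthogonal to $\bar\zeta$,

$$\lim_kC(t_k,t_k+2\tau)\ge q_*:=\mu(\bar\zeta^{\,2})\quad\text{for every }\tau.\tag{20}$$

To show that $q_*>0$ we use three known facts.

- Conditioned on the tail field, a Gibbs measure is almost surely an extremal Gibbs measure [11, Ch. 7].
- An extremal Gibbs measure on a tree is determined by static cavity fields satisfying $v_{i\to j}=\sum_{k\in\partial i\setminus j}g(v_{k\to i})$. Its magnetization at $i$ is $\tanh(v_{i\to j}+g(v_{j\to i}))$ for any neighbour $j$ [11, Ch. 12].
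- Under (19) the free measure, for which all $v_{i\to j}$ vanish, is not extremal [18].

Suppose $q_*=0$. By invariance, almost every extremal component of $\mu$ has zero magnetization at all even vertices. For an odd vertex $k$ and each neighbour $i$, this means $v_{i\to k}=-g(v_{k\to i})$. The total field at $k$ is then $v_{k\to i}-g(g(v_{k\to i}))$, for every $i$.

Since $0<g'<1$, this expression is strictly increasing in $v_{k\to i}$, so all the $v_{k\to i}$ have a common value $v$. The recursion gives $v=-(d-1)g(g(v))$, and hence $v=0$. The extremal component is therefore the free measure, a contradiction.

*Short memory excludes a plateau.* We use the coupling of [19]. Consider a process with finitely many states. Suppose that its transition laws, for two pasts agreeing over the last $r$ steps, are within total variation distance $e_r$ at all times. Suppose further that $e_r$ is nonincreasing and summable, with $e_0<1$.

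Start two copies at time $t$ from different pasts, and couple each step optimally. The length of their current run of agreement dominates the chain that moves from $r$ to $r+1$ with probability $1-e_r$, and to $0$ otherwise. That chain is transient, because $\prod_r(1-e_r)>0$. Covariances between times $t$ and $t+\tau$ therefore tend to zero as $\tau\to\infty$, uniformly in $t$.

The true process on an edge has law $m_{i\to j}m_{j\to i}$, and $|u^t|\le\beta d$ by (3). If $\sum_r\operatorname{var}_r$ were finite, the coupling would apply to it. The spins have mean zero, so this would contradict (20).

The coupling does apply to the output (5) of any closure, since that process has finite memory and its fields are bounded by $\beta d$. Its spins also have mean zero, by spin-flip symmetry. Its correlation $C^{(n)}(t,t+\tau)$ thus tends to zero as $\tau\to\infty$, uniformly in $t$. Comparing with (20) gives our last result.

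**Theorem 4.** *For the ferromagnet started from independent uniform spins, with $(d-1)\tanh^2\beta>1$, the exact messages satisfy $\sum_r\operatorname{var}_r=\infty$. Moreover, there is $q_*>0$ such that*

$$\sup_{t,s}\big|C^{(n)}(t,s)-C(t,s)\big|\ge q_*\qquad\text{for every }n\ge1 .$$

When (19) holds together with (ii) or (iii), the same model at the same temperature is approximated uniformly in time from the ordered state, but not from the disordered one.

## VI. Remaining regimes

The constants in (6) have not been optimized. They do not cover the neighbourhood of the transition at small degree, where the simulations of [1,9] were performed. For unbiased initial spins, we have not decided whether the messages are local between $\beta\sqrt d=1/60$ and the threshold (19). Theorem 3 gives a rate for the long-time magnetization, but not for the supremum over the transient. Theorem 4 concerns two-time correlations, and leaves open whether one-time observables converge uniformly under (19).

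## References

[1] G. Del Ferraro and E. Aurell, *Dynamic message-passing approach for kinetic spin models with reversible dynamics*, arXiv:1409.4684.

[2] I. Neri and D. Bollé, J. Stat. Mech. P08009 (2009).

[3] Y. Kanoria and A. Montanari, Ann. Appl. Probab. **21**, 1694 (2011).

[4] D. Lacker, K. Ramanan and R. Wu, arXiv:2510.22533.

[5] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[6] A. Y. Lokhov, M. Mézard and L. Zdeborová, arXiv:1407.1255.

[7] J. Cocomello, M. Davydov and K. Ramanan, arXiv:2502.05156.

[8] T. Barthel, C. De Bacco and S. Franz, arXiv:1508.03295.

[9] S. Crotti, T. Barthel and A. Braunstein, arXiv:2411.19100.

[10] F. L. Metz and I. Pérez Castillo, arXiv:2606.08689.

[11] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. (de Gruyter, 2011).

[12] P. Rebeschini and R. van Handel, Ann. Appl. Probab. **25**, 2809 (2015).

[13] X. Boyen and D. Koller, *Tractable inference for complex stochastic processes*, Proc. UAI (1998).

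[14] R. Holley, Commun. Math. Phys. **23**, 87 (1971).

[15] C. Shriver, *Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions*, Commun. Math. Phys. (2023).

[16] N. Berger, C. Kenyon, E. Mossel and Y. Peres, arXiv:math/0308284.

[17] P. Caputo and F. Martinelli, arXiv:math/0412450.

[18] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[19] X. Bressaud, R. Fernández and A. Galves, Electron. J. Probab. **4**, no. 3 (1999).
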